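\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\htop}{h_{\rm top}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Masks and the Entropy of Self-Attention Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent numerical experiments produce high-dimensional chaos in
self-attention systems on an ellipse by using masks to divide the
particles into groups. We ask whether the masks are necessary, and show
that, when chaos is measured by entropy, they are. For arbitrary
attention matrices, the topological entropy is at most a constant times
the number of distinct mask rows, however many particles there are.
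Away from collisions, the same bound holds for the sum of the absolute
values of all Lyapunov exponents. We then prove that the
infinite-dimensional mean-field flow has finite topological entropy on
the whole space of probability measures. Both results apply to any
identical phase oscillators with smooth mean-field coupling, and both
rest on a cancellation in the Sobolev space $H^{3/2}$. Finally, we show
that the ellipse is exceptional. In every higher dimension there is an
unmasked multi-head system whose entropy grows linearly with the number
of particles, and whose mean-field flow has infinite entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A transformer \cite{Vaswani} processes a prompt by letting its tokens
interact, layer after layer, through the attention mechanism. If depth is
treated as time, the tokens become interacting particles on an ellipsoid
\cite{GLPR}. For symmetric choices of the weights the particles follow a
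gradient flow, but in general their motion can be much more complicated.
Mireles James \cite{MJ} gives numerical evidence of chaos for three
particles on an ellipse. By joining twenty such systems with attention
masks, he obtains a system with $26$ computed Lyapunov exponents above
$0.01$.

To fix notation, we change variables linearly so that the ellipsoid is
the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$, and let
$\Pi_x=I-xx^\top$. The masked multi-head equations are
\begin{equation}\label{eq:model}
\dot x_i=\Pi_{x_i}\sum_h A_h\,
\frac{\sum_{j=1}^N w^{(h)}_{ij}\exp(x_i^\top B_hx_j)\,x_j}
     {\sum_{j=1}^N w^{(h)}_{ij}\exp(x_i^\top B_hx_j)},
\qquad 1\le i\le N.
\end{equation}
Here $h$ runs over finitely many heads. The real $d\times d$ matrix $A_h$
combines the value and output matrices, and $B_h$ combines the query, the
key, and the inverse temperature. Each mask $w^{(h)}$ is nonnegative and
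has no zero row. We write $\Phi_t$ for the flow. The entropy of a flow
means the entropy of its time-one map.

Two particles have the same \emph{type} if their mask rows agree in every
head. Set
\[
M=\text{the number of types},\qquad
L=\sum_h\|A_h\|\,(1+\|B_h\|)^6 .
\]
Unmasked attention has $M=1$, while the experiment just mentioned has
$N=60$ and $M=20$. A configuration is \emph{collision-free} if particles
of the same type occupy distinct points. Such configurations form an
invariant open set of full Lebesgue measure.

The masks in \cite{MJ} are introduced for a reason of symmetry: a direct
product of subsystems does not commute with all permutations of the
particles, as unmasked attention does. This rules out one construction,
but leaves open whether a large unmasked system could be just as chaotic
by some other mechanism. The standard estimate, dimension times Lipschitz
constant, allows entropy of order $N$. The purpose of this paper is to
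decide whether entropy is limited by the number of particles or by the
number of types.

\begin{theorem}[Bounds independent of the number of particles]
\label{thm:finite}
There is an absolute constant $C$ such that the following statements hold
for $d=2$, for every $N$, and for all matrices and masks.
\begin{enumerate}
\item[(a)] At every collision-free configuration, and for $1\le k\le N$,
\[
\limsup_{t\to\infty}\frac1t\log\bigl\|\wedge^kD\Phi_t\bigr\|\le CLM .
\]
\item[(b)] The Lyapunov exponents of any ergodic invariant probability
measure carried by the collision-free configurations satisfy
\[
|\lambda_1|+\cdots+|\lambda_N|\le CLM .
\]
\item[(c)] On the whole phase space, $\htop(\Phi)\le CLM$.
\end{enumerate}
\end{theorem}

For example, suppose that the three-particle system of \cite{MJ} has
entropy $h_3>0$, as the computations there indicate. A product of $G$
copies has entropy $Gh_3$. By (c), no unmasked system on the ellipse with
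$L<Gh_3/C$ has this product as a factor of a subsystem, whatever the
number of particles. Likewise, the block-masked family of
\cite[Section~4.1]{MJ} has entropy $Gh_3$ at coupling $\varepsilon=0$,
but entropy bounded independently of $G$ at $\varepsilon=1$.

We next allow infinitely many particles. A state is now a tuple
$\mu=(\mu^1,\ldots,\mu^M)$ of probability measures on the sphere, and the
masks are $M\times M$ matrices. The velocity field $V^m[\mu]$ is obtained
from \eqref{eq:model} by replacing $\sum_jw_{ij}^{(h)}(\cdot)$ with
$\sum_lw_{ml}^{(h)}\int(\cdot)\,d\mu^l$. The equations
\begin{equation}\label{eq:meanfield}
\partial_t\mu^m+\operatorname{div}\bigl(V^m[\mu]\,\mu^m\bigr)=0,
\qquad 1\le m\le M,
\end{equation}
define a continuous flow $S_t$ on the weakly compact space
$\mathcal P(\mathbb S^{d-1})^M$ \cite{Dobrushin}.

\begin{theorem}[Finite entropy of the mean-field flow]\label{thm:mf}
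For $d=2$ we have $\htop(S)\le CLM$, where $C$ is an absolute constant.
\end{theorem}

This is not a formal consequence of Theorem~\ref{thm:finite}, since a
dense union of subsystems need not see the entropy of the whole system
(consider the periodic orbits of a shift). Its proof requires a nonlinear
argument. Our last result shows that the restriction $d=2$ cannot be
removed from either theorem.

\begin{theorem}[No masks are needed in higher dimensions]
\label{thm:sphere}
For every $d\ge3$ there are finitely many constant matrices $A_h,B_h$ and
a number $c>0$ such that the unmasked system \eqref{eq:model} has
$\htop(\Phi)\ge cN$ for all large $N$. Its mean-field flow has infinite
topological entropy.
\end{theorem}

\begin{remark}[Scope]
The proofs of Theorems~\ref{thm:finite} and~\ref{thm:mf} use only the
bounds \eqref{eq:hyp} and \eqref{eq:mfhyp} below. They therefore allow a
smooth feedforward term. They also apply to every system
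$\dot\theta_i=N^{-1}\sum_jF(\theta_i,\theta_j)$ of identical phase
oscillators with $F$ smooth, taking $M=1$ and $L=\|F\|_{C^6}$.
Theorem~\ref{thm:finite}(a) remains true for matrices depending
continuously on time, with $L$ replaced by its supremum.
\end{remark}

The closest rigorous antecedent known to us is the reduction of Watanabe
and Strogatz \cite{WS}. When identical oscillators are driven through a
single harmonic, they move by M\"obius transformations and have $N-3$
constants of motion. This covers the case $B_h=0$, and Li et al.\
\cite{Li} use a related oscillator formulation to study linear attention.
With a softmax, all harmonics are generally present and the reduction
fails. Theorem~\ref{thm:finite}(b) can be read as a replacement for it:
the exponents need not vanish, but their absolute sum stays bounded.

For general couplings, the results we know of are numerical or heuristic.
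Bick et al.\ \cite{Bick} found chaos among identical phase oscillators.
Clusella and Politi \cite{CP} observed long chaotic transients whose
leading exponent appears independent of $N$, and pointed out that a single
oscillator driven by the mean field cannot have a positive exponent. That
observation does not control the coupled spectrum. Indeed, for other
globally coupled units, Takeuchi et al.\ \cite{Takeuchi} find of order
$\log N$ exponents that stay away from the single-unit value.
Theorem~\ref{thm:finite}(b) excludes such bands for collision-free
identical phase oscillators. Finally, in the absence of interaction, the
entropy of an induced map on probability measures is always zero or
infinite \cite{BS,GW}. We know of no earlier finite bound for general
interacting flows such as \eqref{eq:meanfield}.

Sections~\ref{sec:finite}, \ref{sec:mf}, and~\ref{sec:sphere} prove the
three theorems in order. The borrowed ideas are credited where they
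appear.

\section{Many particles on the ellipse}\label{sec:finite}

In this section and the next, $d=2$,
$\mathbb T=\mathbb R/2\pi\mathbb Z$, and $C,C_1,C_2,\ldots$ denote
absolute constants. Let $\tau(i)\in\{1,\ldots,M\}$ be the type of particle
$i$, and write $x_i=\mathbf u(\theta_i)$ with
$\mathbf u(x)=(\cos x,\sin x)^\top$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:angles}
\dot\theta_i=v^{\tau(i)}(\theta_i;\theta),\qquad
v^m(x;\theta)=\sum_h\mathbb E_{m,h}
\bigl[\mathbf u'(x)^\top A_h\mathbf u(\theta_j)\bigr].
\end{equation}
Here $\mathbb E_{m,h}$ averages over $j$ with weights proportional to
$w_{ij}^{(h)}e^{s_j}$, where $i$ is any particle of type $m$ and
$s_j=\mathbf u(x)^\top B_h\mathbf u(\theta_j)$.

Any derivative $\partial$ of such an average is given by
\[
\partial\,\mathbb E[f]=\mathbb E[\partial f]+\mathbb E[f\,\partial s]
-\mathbb E[f]\,\mathbb E[\partial s].
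\]
Apply this at most five times in $x$ and once in a direction
$\eta\in\mathbb R^N$ with $\max_j|\eta_j|\le1$. The derivatives of $s_j$
that occur are bounded by $\|B_h\|$, so the resulting derivatives of $v^m$
are bounded by $CL$. After rescaling time by this factor, we may assume
that
\begin{equation}\label{eq:hyp}
\|v^m(\cdot\,;\theta)\|_{C^5}\le1,\qquad
\|D_\theta v^m(\cdot\,;\theta)\eta\|_{C^5}\le\max_j|\eta_j|.
\end{equation}
It remains to prove Theorem~\ref{thm:finite} with $CM$ in place of $CLM$.

\subsection{A cancellation in $H^{3/2}$}

Put $\br k=\max(1,|k|)$. For real functions on $\mathbb T$ define
\[
\br{f,g}_s=\sum_{k\in\mathbb Z}\br k^{2s}\hat f_k\overline{\hat g_k},
\qquad \|f\|_s^2=\br{f,f}_s .
\]
We use the pairing whenever the series converges absolutely. In
particular $|\br{f,g}_{3/2}|\le\|f\|_s\|g\|_{3-s}$. Let
$(e_l)_{l\in\mathbb Z}$ be the real trigonometric orthonormal basis of
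$H^{3/2}$, with $e_l$ of frequency $|l|$.

The flow of $v$ transports a displacement field $\xi$ according to
$\partial_t\xi=\mathcal T_v\xi$, where
\[
\mathcal T_v\xi=v'\xi-v\xi'.
\]
Apart from the three lowest modes, $\|\cdot\|_{3/2}$ is equivalent to the
M\"obius-invariant Weil--Petersson norm on vector fields \cite{NV}. In
this norm the symmetric part of the first-order operator $\mathcal T_v$
has order $-2$.

\begin{lemma}\label{lem:cancel}
If $\|v\|_{C^5}\le1$ and $\xi\in H^2$, then
\[
|\br{\mathcal T_v\xi,\xi}_{3/2}|\le C\|\xi\|_{1/2}^2,\qquad
|\br{\mathcal T_v\xi,\xi}_{3/4}|\le C\|\xi\|_{3/4}^2 .
\]
\end{lemma}

\begin{proof}
By density, assume that $\xi$ is a trigonometric polynomial. Let
$\omega_k=\br k^{2s}$. The $k$th Fourier coefficient of
$\mathcal T_v\xi$ is $\sum_li(k-2l)\hat v_{k-l}\hat\xi_l$. Averaging the
pairing with its complex conjugate gives
\[
\br{\mathcal T_v\xi,\xi}_s=\frac i2\sum_{k\ne l}c_{kl}\,
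\hat v_{k-l}\,\hat\xi_l\,\overline{\hat\xi_k},\qquad
c_{kl}=\omega_k(k-2l)-\omega_l(l-2k).
\]
Set $\kappa=\max(\br k,\br l)$, so that
$\kappa^2\le2|k-l|\br k\br l$ when $k\neq l$.

Take $s=3/2$. If $kl>0$, then
\[
|c_{kl}|=|k^4-2k^3l+2kl^3-l^4|=|k-l|^3\,|k+l|.
\]
If $kl\le0$, then $\kappa\le|k-l|$ and $|c_{kl}|\le6\kappa^4$. In both
cases
\[
|c_{kl}|\le6|k-l|^3\kappa\le C|k-l|^{7/2}\br k^{1/2}\br l^{1/2}.
\]
For $s=3/4$, write
$c_{kl}=(k-l)(\omega_k+2\omega_l)-l(\omega_k-\omega_l)$ to obtain
\[
|c_{kl}|\le C|k-l|\kappa^{3/2}\le C|k-l|^{7/4}\br k^{3/4}\br l^{3/4}.
\]
Now apply Cauchy--Schwarz on each diagonal $k-l=n$, and use
$|\hat v_n|\le|n|^{-5}$.
\end{proof}

\subsection{Growth of volumes}

An operator of order $-2$ on the circle has finite trace, which suggests
the trace method for volume growth \cite{Temam}. We transfer the norm to
particle configurations through its reproducing kernel, as is done in
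landmark matching \cite{JM,Kushnarev}. Define
\[
\Gamma(x)=\sum_k\br k^{-3}e^{ikx},\qquad
G_{ij}(\theta)=\mathbf 1_{\{\tau(i)=\tau(j)\}}\,
\Gamma(\theta_i-\theta_j).
\]
The function $\Gamma$ is even and belongs to $H^2\subset C^1$.

\begin{proposition}[Total distortion of the flow]\label{prop:volume}
Along a collision-free solution, $G_t=G(\theta(t))$ is positive definite,
and the singular values $\sigma_j(t)$ of
$U_t=G_t^{-1/2}D\Phi_tG_0^{1/2}$ satisfy
\[
\sum_{j=1}^N|\log\sigma_j(t)|\le CMt,\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal H=(H^{3/2})^M$, with inner product $\br{\cdot,\cdot}$ and
orthonormal basis $e_{m,l}$. Define $E:\mathcal H\to\mathbb R^N$ by
$(Ef)_i=f^{\tau(i)}(\theta_i)$. For $p\in\mathbb R^N$ put
\[
\xi_p^m(x)=\sum_{\tau(j)=m}p_j\Gamma(x-\theta_j).
\]
Then $\xi_p\in(H^2)^M$, and $\br{f,\xi_p}=p^\top Ef$ for all
$f\in(H^1)^M$. Also $E\xi_p=Gp$, so $\|\xi_p\|^2=p^\top Gp$. In the
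absence of collisions $E$ is onto, and hence $G$ is positive definite.

Define $K:\mathcal H\to\mathcal H$ by
$(Kf)^m=D_\theta v^m(\cdot\,;\theta)Ef$. The Jacobian $J$ of
\eqref{eq:angles} satisfies $JEf=E(v'f+Kf)$, where products are taken
type by type. Thus any solution of the adjoint equation
$\dot p=-J^\top p$ obeys
\begin{equation}\label{eq:adjoint}
\frac12\frac d{dt}\,p^\top Gp
=p^\top E(v\xi_p')-p^\top JE\xi_p
=-\br{\mathcal T_v\xi_p+K\xi_p,\ \xi_p}.
\end{equation}

Let $\mathcal V(t)$ be the volume, for the inner product $G_t$, spanned by
$k$ independent solutions $p_1,\ldots,p_k$. A constant change of basis
does not affect $\frac d{dt}\log\mathcal V$. At a given time we may
therefore assume that the functions $\xi_\alpha=\xi_{p_\alpha}$ are
orthonormal, and then
\[
\frac d{dt}\log\mathcal V
=-\sum_{\alpha=1}^k\br{\mathcal T_v\xi_\alpha+K\xi_\alpha,\ \xi_\alpha}.
\]
Lemma~\ref{lem:cancel} and Bessel's inequality give
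\[
\sum_\alpha|\br{\mathcal T_v\xi_\alpha,\xi_\alpha}|
\le C\sum_{m,l}\br l^{-2}\sum_\alpha\br{\xi_\alpha,e_{m,l}}^2\le CM .
\]
By \eqref{eq:hyp} and Sobolev embedding, $\|(Kf)^m\|_{C^5}\le C\|f\|$, so
$\|K^*e_{m,l}\|\le C\br l^{-7/2}$. Using Cauchy--Schwarz and Bessel's
inequality again,
\[
\sum_\alpha|\br{K\xi_\alpha,\xi_\alpha}|
\le\sum_{m,l}\sum_\alpha
|\br{\xi_\alpha,K^*e_{m,l}}|\,|\br{\xi_\alpha,e_{m,l}}|
\le\sum_{m,l}\|K^*e_{m,l}\|\le CM .
\]
Hence $|\log(\mathcal V(t)/\mathcal V(0))|\le CMt$ for every $k$. In
orthonormal coordinates, the map $p(0)\mapsto p(t)$ is $U_t^{-\top}$.
Apply the volume bound to its singular directions with singular value
above one, and then to those with singular value below one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $D\Phi_t=G_t^{1/2}U_tG_0^{-1/2}$ and $\|G_t\|\le N\Gamma(0)$ for
all $t$, which gives (a).

For (b), Poincar\'e recurrence provides, for almost every initial point,
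times $t_n\to\infty$ at which $G_{t_n}\to G_0$. At these times the
singular values of $D\Phi_{t_n}$ and $U_{t_n}$ agree up to bounded
factors. The claim follows from Oseledets' theorem and
Proposition~\ref{prop:volume}.

For (c), let $\rho$ be any ergodic invariant probability measure.
Particles of the same type solve the same scalar differential equation, so
their pattern of coincidences is constant along each orbit, and hence
$\rho$-almost everywhere. Retaining one angle for each cluster gives an
invariant subtorus. The system on this subtorus satisfies \eqref{eq:hyp}
with the same $M$, and $\rho$ is carried by its collision-free
configurations. Ruelle's inequality \cite{Ruelle}, applied on the
subtorus, bounds the entropy of $\rho$ by the sum of the positive
exponents there. This sum is at most $CM$ by (b). The variational
principle completes the proof.
\end{proof}

\begin{remark}[Sharpness]
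The factor $M$ in (a) and (b) is optimal. Take $M$ uncoupled groups of
three equally spaced particles, with $A=I$ and $B=0$. This is an
equilibrium with $L=1$, and each group contributes the exponents
$\frac12,\frac12,0$.

Collisions must be excluded in (a) and (b). The calculation in
\cite[Proposition~4]{MJ}, carried out with $N$ particles, shows that the
synchronized periodic orbit has $N-1$ exponents equal to
$-\frac12\operatorname{tr}A$. The proof of (c) shows that exponents
which split clusters contribute no entropy.
\end{remark}

\section{The mean-field flow}\label{sec:mf}

Equip $\mathcal P(\mathbb T)^M$ with the metric
$\operatorname{dist}(\mu,\nu)=\max_mW_1(\mu^m,\nu^m)$, where $W_1$ is the
Wasserstein distance. Circle maps are identified with lifts, and tuples of
maps act on tuples of measures componentwise. With time rescaled as
before,
\begin{equation}\label{eq:mfhyp}
\begin{gathered}
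\|V^m[\mu]\|_{C^5}\le1,\qquad
\|V^m[\psi_*\nu]-V^m[\nu]\|_{C^5}\le\max_l\|\psi^l-\id\|_\infty,\\
\|V^m[\mu]-V^m[\tilde\mu]\|_{C^5}
\le L'\operatorname{dist}(\mu,\tilde\mu).
\end{gathered}
\end{equation}
We need the second bound only for empirical measures $\nu$, for which it
follows by integrating \eqref{eq:hyp} along a segment. The third holds for
some $L'\ge1$ because the integrands are smooth and the denominators are
bounded below. The value of $L'$ will not enter the entropy bound.

We estimate entropy by the amount of information an observer needs in
order to follow an orbit, a viewpoint taken from control theory
\cite{Savkin}. To reach accuracy of order $a$, our observer simulates
about $1/a$ particles of each type and receives a correction at each
integer time. The error is described by a circle diffeomorphism. Its
$H^{3/2}$ energy grows at rate $O(a^2)$ by Lemma~\ref{lem:cancel}, and each
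correction removes energy in proportion to the information it carries.
Describing the initial particles costs $O(a^{-1}\log(1/a))$ bits, so the
scheme must run for a time much longer than this. We will run it for time
$a^{-21/20}$.

\subsection{A coordinate for the error}

Throughout this section $a>0$ is sufficiently small, $\ell=\log(1/a)$,
and a bar denotes the mean over $\mathbb T$. For an orientation-preserving
$C^5$ diffeomorphism $\psi=\id+\xi$, define the periodic function $\zeta$
by
\[
\zeta'=\log\psi'-\overline{\log\psi'},\qquad \bar\zeta=\bar\xi .
\]
This choice is suggested by the description of the Weil--Petersson class
through the condition $\log\psi'\in H^{1/2}$ \cite{Shen}. Call $\psi$
\emph{admissible} if
\[
\|\zeta\|_{3/4}\le a\ell,\qquad \|\zeta\|_{3/2}\le a^{9/20}.
\]

\begin{lemma}\label{lem:chart}
If $\psi$ is admissible, then
\[
\|\xi-\zeta\|_1\le a^{5/4},\qquad
\|\xi\|_1,\ \|\zeta\|_1\le a^{4/5},\qquad
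\|\xi\|_\infty\le C(\|\zeta\|_{3/4}+a).
\]
\end{lemma}

\begin{proof}
Interpolation gives $\|\zeta\|_1\le\ell a^{49/60}$ and
$\|\zeta\|_{5/4}^2\le\ell a^{19/15}$. Put $q=e^{\zeta'}-1-\zeta'\ge0$. We
use the Sobolev inequalities $\|f\|_{L^4}\le C\|f\|_{1/4}$ and
$\|f\|_{L^p}\le C\sqrt p\,\|f\|_{1/2}$ for $p\ge2$. They yield
\[
\|q\|_0\le C\|\zeta\|_{5/4}^2
+\sum_{j\ge3}\frac{(C\sqrt j\,a^{9/20})^j}{j!}\le C\ell a^{19/15}.
\]
Since $\psi'$ has mean one, $\psi'=e^{\zeta'}/(1+\bar q)$, and so
\[
\xi'-\zeta'=\frac{q-\bar q-\bar q\,\zeta'}{1+\bar q}.
\]
The function $\xi-\zeta$ has mean zero, whence
$\|\xi-\zeta\|_1\le C\|q\|_0$. The claims follow because $19/15>5/4$,
$49/60>4/5$, and $H^{3/4}\subset L^\infty$.
\end{proof}

The advantage of $\zeta$ over $\xi$ is that the nonlinear terms in its
evolution are small in $H^2$, although $\zeta$ itself is controlled only
in $H^{3/2}$.

\begin{lemma}\label{lem:drift}
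Suppose that $\psi_t$ is admissible and
$\partial_t\psi+v\psi'=u\circ\psi$, where
$\|u\|_{C^5},\|v\|_{C^5}\le1$ and $\|u-v\|_{C^5}\le a^{1/2}$. Then
\[
\partial_t\zeta=\mathcal T_v\zeta+(u-v)+r,\qquad \|r\|_2\le Ca^{5/4}.
\]
\end{lemma}

\begin{proof}
The equation for $\psi$ implies
\[
\partial_t\xi=u\circ\psi-v-v\xi',\qquad
\partial_t\log\psi'=u'\circ\psi-v'-v\zeta''.
\]
Write $R(f)=f\circ\psi-f-f'\xi$. Since
$(\mathcal T_v\zeta)'=v''\zeta-v\zeta''$, the remainder satisfies
\begin{align*}
r'&=R(u')+(u-v)''\xi+v''(\xi-\zeta)+\text{constant},\\
\bar r&=\overline{R(u)+(u-v)'\xi+\mathcal T_v(\xi-\zeta)}.
\end{align*}
Taylor's formula and the identity
$R(f)'=R(f')+(f'\circ\psi-f')\xi'$ give
$\|R(f)\|_1\le C\|f\|_{C^3}\|\xi\|_\infty\|\xi\|_1$. By
Lemma~\ref{lem:chart},
\[
\|r\|_2\le|\bar r|+\|r''\|_0
\le C\bigl(\ell a^{9/5}+a^{13/10}+a^{5/4}\bigr).\qedhere
\]
\end{proof}

\subsection{Correcting the error}

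\begin{proposition}[Corrections paid for by energy]\label{prop:correct}
There is a countable set $\mathcal D$ of trigonometric polynomials,
depending only on $a$, which satisfies
\begin{equation}\label{eq:kraft}
\sum_{p\in\mathcal D}\exp\bigl(-\|p\|_{3/2}^2/a^2\bigr)\le C_0
\end{equation}
and has the following property. For every admissible $\psi$ there is
$p\in\mathcal D$ such that $\psi_+=(\id-p)\circ\psi$ is a diffeomorphism
whose coordinate $\zeta_+$ satisfies
\[
\|\zeta_+\|_{3/4}\le C_1a,\qquad
\|\zeta_+\|_{3/2}^2\le\|\zeta\|_{3/2}^2-\tfrac12\|p\|_{3/2}^2 .
\]
\end{proposition}

\begin{proof}
For $k\ge0$ let $\mathcal D_k$ consist of the polynomials
$p=a\sum_{|l|<k}n_le_l$ with $n_l\in\mathbb Z$ and
$\|p\|_{3/2}\ge ak^{7/10}$. In particular $\mathcal D_0=\{0\}$. Put
$\mathcal D=\bigcup_k\mathcal D_k$. Since
$\sum_{n\in\mathbb Z}e^{-n^2/2}<3$, the sum in \eqref{eq:kraft} is at most
$\sum_k9^k\exp(-k^{7/5}/2)<\infty$.

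\medskip\noindent\emph{Choice of the correction.}
Let $\pi_j$ be the projection onto the modes $|l|<j$. Obtain $p_j$ from
$\pi_j\zeta$ by rounding each coefficient in the basis $(e_l)$ toward zero
to a multiple of $a$. Let $k\ge0$ be the largest integer with
$\|p_k\|_{3/2}\ge ak^{7/10}$, and set $p=p_k$ and $P=\|p\|_{3/2}$. Every
$p_j$ has norm at most $a^{9/20}$, so $k$ exists and
\begin{equation}\label{eq:k}
ak^{7/10}\le P\le a^{9/20},\qquad k\le a^{-11/14}.
\end{equation}
Because we round toward zero,
\begin{equation}\label{eq:round}
\|\zeta-p\|_{3/2}^2\le\|\zeta\|_{3/2}^2-P^2,\qquad
\|p\|_1,\ \|\zeta-p\|_1\le\|\zeta\|_1\le a^{4/5}.
\end{equation}
For $1\le j\le k$ we have $\|\pi_j(\zeta-p)\|_{3/2}\le a\sqrt{2j}$. For
$j>k$, maximality of $k$ gives
\[
\|\pi_j(\zeta-p)\|_{3/2}\le\|\pi_j\zeta\|_{3/2}
\le\|p_j\|_{3/2}+a\sqrt{2j}\le3aj^{7/10}.
\]
Summing over dyadic ranges of frequencies,
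\begin{equation}\label{eq:weak}
\|\zeta-p\|_{3/4}^2\le Ca^2\sum_{i\ge0}2^{-3i/2}\,2^{7i/5}\le Ca^2 .
\end{equation}
If $k=0$ the proof is complete, so assume $k\ge1$.

\medskip\noindent\emph{The nonlinear remainder.}
Since $p$ has degree less than $k$, its Fourier series gives
\begin{gather*}
\|p'\|_\infty\le C\sqrt\ell\,P\le\tfrac12,\qquad
\|p''\|_\infty\le CkP,\\
\|p''\|_0\le k^{1/2}P,\qquad \|p'''\|_0\le k^{3/2}P .
\end{gather*}
Thus $\psi_+$ is a diffeomorphism. Put $g=\log(1-p')$ and $g_1=g+p'$. We
have $|g_1|\le|p'|^2$ and $|g_1'|\le2|p'||p''|$. Together with
\eqref{eq:round}, these bounds imply
\begin{gather*}
\|g'\|_0\le Ck^{1/2}P,\qquad\|g'\|_\infty\le CkP,\qquad
\|g''\|_0\le Ck^{3/2}P,\\
\|g_1\|_0\le C\ell a^{4/5}P,\qquad\|g_1'\|_0\le Ca^{4/5}kP .
\end{gather*}
Write $\zeta_+=\zeta-p+r$. From $\log\psi_+'=\log\psi'+g\circ\psi$ we get
\begin{gather*}
\bar r=\overline{p-p\circ\psi},\qquad
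r'=(g\circ\psi-g)+g_1+\text{constant},\\
r''=(g'\circ\psi-g')+(g'\circ\psi)\,\xi'+g_1'.
\end{gather*}
The constant subtracts the mean, so it does not increase the $L^2$ norm.
For any smooth $f$,
$|f(\psi(x))-f(x)|\le\int_{|s|\le\|\xi\|_\infty}|f'(x+s)|\,ds$, and hence
$\|f\circ\psi-f\|_0\le Ca\ell\|f'\|_0$. It follows that
\[
\|r\|_1+k^{-1}\|r\|_2\le C\ell\,(ak^{1/2}+a^{4/5})P\le a^{3/5}P,
\]
where the last step uses $ak^{1/2}\le a^{17/28}$ and $17/28>3/5$.

In particular $\|r\|_{3/4}\le a^{3/5+9/20}\le a$. With \eqref{eq:weak},
this proves the first assertion about $\zeta_+$. Next, by \eqref{eq:k} and
\eqref{eq:round},
\begin{align*}
\|r\|_{3/2}^2&\le\|r\|_1\|r\|_2\le a^{6/5}kP^2\le a^{1/5}P^2,\\
|\br{r,\zeta-p}_{3/2}|&\le\|r\|_2\|\zeta-p\|_1\le a^{7/5}kP
\le a^{2/5}k^{3/10}P^2\le a^{1/10}P^2 .
\end{align*}
Expanding $\|\zeta-p+r\|_{3/2}^2$ proves the second assertion.
\end{proof}

\subsection{Counting orbits}

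\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Take $n$ large, and put $a=4\pi L'/n$ and $T=\lceil a^{-21/20}\rceil$. Let
$\mu_t$ be any orbit. Write $\phi_t^m$ for the flow of
$v_t^m=V^m[\mu_t]$, so that $\mu_t=(\phi_t)_*\mu_0$. The constructions
below are made for all types simultaneously, and we usually omit the
index $m$.

\medskip\noindent\emph{Step 1: quantiles.}
Choose $x_1\in[0,2\pi]$ and $x_1\le\cdots\le x_{n+1}=x_1+2\pi$ so that
$\mu_0$ is a sum of $n$ measures of mass $1/n$, the $i$th supported in
$[x_i,x_{i+1}]$. The images of these arcs under $\phi_t$ have total length
$2\pi$. Thus $\mu_t$ is within $2\pi/n$ of the empirical measure of the
points $\phi_t(x_i)$ at all times.

Replace $(x_i)$ by its convex combination with the equally spaced
configuration starting at $x_1$, giving the latter weight $e^{-T}/n$. The
gaps $\Delta_i=x_{i+1}-x_i$ are now at least $e^{-T}/n^2$, and each point
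has moved by at most $2\pi e^{-T}/n$. Since $\phi_t$ is $e^t$-Lipschitz,
the measures $\nu_t=n^{-1}\sum_i\delta_{\phi_t(x_i)}$ satisfy
\begin{equation}\label{eq:quantile}
\operatorname{dist}(\mu_t,\nu_t)\le4\pi/n=a/L',\qquad0\le t\le T .
\end{equation}

\medskip\noindent\emph{Step 2: the initial description.}
Divide the possible values of $(x_1,\log\Delta_1,\ldots,\log\Delta_n)$
into cubes of side $a^3$. In each cube that is attained, fix one
configuration. The number of these representatives is at most
\[
(CT/a^3)^{n+1}=e^{O(n\log n)}\le e^T
\]
for large $n$. Let $(\tilde x_i)$ be the representative of $(x_i)$. Its
gaps are $(1+\eta_i)\Delta_i$ with $|\eta_i|\le2a^3$. Fix
$b\in C_c^\infty(0,1)$ with integral one, and define $\psi$ by
\[
\psi(x_1)=\tilde x_1,\qquad
\psi'(x)=1+\eta_i\,b\bigl((x-x_i)/\Delta_i\bigr)
\quad\text{on }[x_i,x_{i+1}].
\]
Then $\psi(x_i)=\tilde x_i$ for all $i$, and $\|\xi\|_\infty\le Ca^3$. The
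function $\log\psi'$ is a sum of $n$ bumps $f$, each satisfying
$\sum_k|k||\hat f_k|^2\le\|f\|_0\|f'\|_0\le Ca^6$ regardless of its width.
Therefore $\|\zeta\|_{3/2}\le Cna^3\le a$.

\medskip\noindent\emph{Step 3: following the orbit.}
Starting from this $\psi$, we construct $\psi_t$ and
$\tilde\nu_t=(\psi_t)_*\nu_t$. At each time $j=0,\ldots,T-1$, replace the
current $\psi$ by $(\id-p_j)\circ\psi$, with $p_j$ given by
Proposition~\ref{prop:correct}, and call the result $\psi_j$. On $[j,j+1)$
let $\tilde\nu_t=S_{t-j}\tilde\nu_j$. Let $\tilde\phi_{t,j}$ be the flow
of $u_t=V[\tilde\nu_t]$ from time $j$ to time $t$, and set
\[
\psi_t=\tilde\phi_{t,j}\circ\psi_j\circ\phi_j\circ\phi_t^{-1}.
\]
This preserves the relation $\tilde\nu_t=(\psi_t)_*\nu_t$, and gives
$\partial_t\psi+v\psi'=u\circ\psi$. The path $\tilde\nu_t$ is determined
by the initial representatives and the polynomials $p_j^m$ alone, since a
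correction pushes it forward by $\id-p_j$.

We must check that the maps remain admissible. Consider a time interval
starting at zero on which they do, and put
$y=\max_m\|\zeta^m\|_{3/4}$. By \eqref{eq:mfhyp}, \eqref{eq:quantile}, and
Lemma~\ref{lem:chart},
\[
\|u^m-v^m\|_{C^5}\le\max_l\|\xi^l\|_\infty+a\le C(y+a)\le a^{1/2}.
\]
Lemmas~\ref{lem:cancel} and~\ref{lem:drift} then give
$\frac d{dt}\|\zeta^m\|_{3/4}^2\le C(y^2+a^2)$ between corrections. As
$y\le C_1a$ after each correction, Gronwall's inequality over one unit of
time yields
\begin{equation}\label{eq:y}
y\le C_2a .
\end{equation}
The same two lemmas now give, between corrections,
\[
\frac d{dt}\|\zeta\|_{3/2}^2
\le C\|\zeta\|_{1/2}^2+2\|u-v\|_3\|\zeta\|_0+2\|r\|_2\|\zeta\|_1
\le C_3a^2,
\]
because $5/4+4/5>2$. Including the energy lost at the corrections, we
obtain for each type
\begin{equation}\label{eq:budget}
\|\zeta_t\|_{3/2}^2+\frac12\sum_{j\le t}\|p_j\|_{3/2}^2
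\le(1+C_3T)a^2 .
\end{equation}
The right side is $O(a^{19/20})=o(a^{9/10})$. Thus \eqref{eq:y} and
\eqref{eq:budget} strictly improve both admissibility conditions. By
continuity, the construction and these estimates extend to all of
$[0,T)$. By Lemma~\ref{lem:chart} and \eqref{eq:quantile},
$\operatorname{dist}(\mu_t,\tilde\nu_t)\le C_4a$ on this interval.

\medskip\noindent\emph{Step 4: the count.}
By \eqref{eq:budget}, each sequence $(p_0,\ldots,p_{T-1})$ that occurs has
\[
\prod_j\exp\bigl(-\|p_j\|_{3/2}^2/a^2\bigr)\ge e^{-2-2C_3T}.
\]
By \eqref{eq:kraft}, there are at most $C_0^Te^{2+2C_3T}$ such sequences.
Including the initial representatives and all $M$ types, at most
$e^{C_5MT}$ paths $\tilde\nu$ occur.

Cut an orbit segment of length $kT$ into $k$ pieces, and assign one of
these paths to each piece. Two orbits with the same assignments stay
within $2C_4a$ of each other. Hence, for $\delta>2C_4a$, a
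$(kT,\delta)$-separated set for $S_1$ has at most $e^{C_5MkT}$ elements.
Since $a$ can be taken arbitrarily small, $\htop(S)\le C_5M$. Undoing the
change of time completes the proof.
\end{proof}

\section{Unmasked systems in higher dimensions}\label{sec:sphere}

On a two-dimensional sphere, a particle moving in a prescribed periodic
field can already be chaotic. We let two heavy clusters generate such a
field and release a small fixed fraction of the particles into it.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Padding the matrices with zeros leaves a copy of $\mathbb S^2$ invariant,
so we may take $d=3$.

\medskip\noindent\emph{Step 1: fields generated by two clusters.}
Place equal masses at $y_1$ and $y_2$, and put $z=(y_1-y_2)/2$. The pair
of heads $(A,B)$ and $(-A,0)$ generates the velocity field
$\Pi_x\tanh(x^\top Bz)Az$. We claim that finite sums of these fields
approximate, in $C^1(\mathbb S^2\times\mathbb S^2)$, any smooth
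$f_0(x,z)\in T_x\mathbb S^2$ that is odd in $x$ and even in $z$.

Indeed, the odd Taylor coefficients of $\tanh$ are nonzero.
Differentiating in $s$ at zero shows that the closed span of the maps
$\tanh(sx^\top Bz)Az$ contains $(x^\top Bz)^kAz$ for every odd $k$. By
polarization, it contains every vector polynomial that is homogeneous of
degree $k$ in $x$ and $k+1$ in $z$. Since $|x|^2=|z|^2=1$, it contains all
polynomials with the stated parities. The claim follows by polynomial
approximation, symmetrization, and application of $\Pi_x$.

\medskip\noindent\emph{Step 2: choice of the field.}
Let $\mathbf n$ be the north pole and
$Y(x)=\mathbf n\times x-(\mathbf n\cdot x)\Pi_x\mathbf n$. The equator
$\gamma_0(t)=(\cos t,\sin t,0)$ is a periodic orbit of $Y$ with
multipliers $1$ and $e^{-2\pi}$. Choose a smooth $\pi$-periodic vector
field $X_t$, supported in the cap $\{\mathbf n\cdot x>1/2\}$, whose period
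map has a Smale horseshoe. This is possible because a horseshoe can be
produced by a compactly supported isotopy of a disc. Using cutoffs, choose
$f_0$ with the required parities so that
\begin{align*}
f_0(x,z)&=Y(x)+(x\cdot z)\Pi_xz&&\text{for }|\mathbf n\cdot x|\le1/4,\\
f_0(x,\gamma_0(t))&=X_t(x)&&\text{for }\mathbf n\cdot x\ge1/2 .
\end{align*}
Fix heads generating a field $f$ that is sufficiently $C^1$-close to
$f_0$. Near the equator $f_0(y,y)=Y(y)$, so $\dot y=f(y,y)$ has an
attracting periodic orbit $\gamma$ close to $\gamma_0$. By persistence of
hyperbolic sets \cite{KH}, the period map of $\dot x=f(x,\gamma(t))$ has a
horseshoe $\Lambda$.

The two-cluster system $\dot y_i=f(y_i,z)$ has the periodic orbit
$(\gamma,-\gamma)$. For tangent variations $\delta_1,\delta_2$ put
$\delta_\pm=\delta_1\pm\delta_2$. Since $f$ is odd in $x$,
\[
\dot\delta_-=(D_xf+D_zf)\delta_-,\qquad\dot\delta_+=D_xf\,\delta_+,
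\]
with derivatives evaluated at $(\gamma,\gamma)$. Only derivatives tangent
to $\mathbb S^2\times\mathbb S^2$ occur. For $f_0$ the two operators are
$DY$ and $DY-I$, giving the multipliers
$1,e^{-2\pi},e^{-2\pi},e^{-4\pi}$. Hence $(\gamma,-\gamma)$ is a
hyperbolic attracting orbit of the two-cluster system.

\medskip\noindent\emph{Step 3: adding free particles.}
Let $N-k$ be even. Put $(N-k)/2$ particles at each of $y_1,y_2$, and let
$x_1,\ldots,x_k$ be free. These configurations form an invariant manifold
on which the empirical measure is
\[
\frac{1-\epsilon}2(\delta_{y_1}+\delta_{y_2})
+\frac\epsilon k\sum_{i=1}^k\delta_{x_i},\qquad\epsilon=\frac kN .
\]
Treat $\epsilon$ as a parameter, and use the maximum norm over particles.
The free particles influence the common field only through averages, so
the derivatives of the equations in the state and in $\epsilon$ are
bounded independently of $k$. Let $F_\epsilon$ be the return map to the
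section on which $y_1$ has longitude zero, for $(y_1,y_2)$ near the
periodic orbit. Uniformly in $k$, these maps have bounded second
derivatives and satisfy $\|F_\epsilon-F_0\|_{C^1}=O(\epsilon)$. Writing
$b$ for the cluster coordinates on the section, we have
\[
F_0(b,x_1,\ldots,x_k)=\bigl(P(b),Q(b,x_1),\ldots,Q(b,x_k)\bigr).
\]
Here $P$ has a hyperbolic attracting fixed point $b_*$, and
$Q(b_*,\cdot)$ has the horseshoe $\Lambda$.

Along any $F_0$-orbit $(\omega_j)_{j\in\mathbb Z}$ in
$\{b_*\}\times\Lambda^k$, consider the operator
$(\delta_j)\mapsto(\delta_{j+1}-DF_0(\omega_j)\delta_j)$ on bounded
sequences of tangent vectors. Its inverse is bounded independently of $k$
and of the orbit. Indeed, one solves first for the $b$ component, and then
for each $x_i$ component separately, using hyperbolicity of $\Lambda$. The
contraction principle, in exponential charts along $(\omega_j)$, now gives
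an $F_\epsilon$-orbit within $O(\epsilon)$ of $(\omega_j)$ whenever
$\epsilon\le\epsilon_0$. Neither $\epsilon_0>0$ nor the implied constant
depends on $k$.

Choose $\delta,h_0>0$ so that $\Lambda$ has $(j,\delta)$-separated sets of
cardinality at least $e^{h_0j}$ for all large $j$. After decreasing
$\epsilon_0$, their $k$-fold products give $(j,\delta/2)$-separated sets
for $F_\epsilon$. Thus $F_\epsilon$ has entropy at least $kh_0$ on the
closure of the orbits just constructed. The return times are less than
$7$, so the variational principle and Abramov's formula \cite{Abramov}
give $\htop(\Phi)\ge kh_0/7$. For every large $N$ we can choose $k$ with
$N-k$ even and $\epsilon_0N/2\le k\le\epsilon_0N$. This proves the first
assertion.

Finally, passing to the empirical measure semiconjugates $\Phi$ to a
subsystem of $S$, with fibers of cardinality at most $N!$. Such a factor
has the same entropy \cite[Theorem~17]{Bowen}. Hence $\htop(S)\ge cN$ for
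every large $N$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

On an ellipse, a longer prompt cannot by itself make the entropy of a
self-attention system grow without bound. With fixed matrices, such growth
requires more types of particles, and these are what the masks and labels
of \cite{MJ} supply. Starting in embedding dimension three, a single type
suffices.

We have not optimized the constant $C$ or the power of the inverse
temperature in $L$, and the bounds are not intended for numerical
comparison with the $60$-particle experiment. Nor have we proved a lower
bound for entropy on the ellipse. By taking products, the factor $M$ in
Theorem~\ref{thm:finite}(c) is optimal as soon as one system of the form
\eqref{eq:model} with $d=2$ has positive entropy. The examples of
Theorem~\ref{thm:sphere} use several heads, and their chaotic sets are of
saddle type.

Our argument requires particles of one type to feel exactly the same
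field. In the block-masked system with a fixed coupling
$0<\varepsilon<1$ and $M$ groups of equal size, the fields of different
groups differ by only $O(1/M)$, yet particles from different groups can
pass through one another. It would be interesting to know how the entropy
of this nearly unmasked system grows with $M$.

\end{document}
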